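\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title[Stars and Blocks for Detecting Planted Subgraphs]{Stars and Blocks are Logarithmic-Degree Optimal\\ for Detecting Any Planted Subgraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $H$ be an arbitrary graph and let $p=\Omega(1)$. We consider testing $G(n,p)$ against the union of $G(n,p)$ with a random copy of $H$. Yu, Zadik and Zhang proved that signed star counts are optimal among polynomials of constant degree, and asked what replaces them when the degree $D$ grows. We answer this question for $D=O(\log n)$.

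If the degree-$D$ advantage diverges, then after an arbitrarily small reduction of the noise, strong separation is achieved in degree $O(D)$ either by a combination of star counts or by an explicit \emph{block polynomial} whose coefficients do not depend on $H$. The only exception is one window of maximum degrees at $D\asymp\log n$, where the statement is false. When stars fail, the degree needed for detection is determined up to a constant factor by the densest bipartite blocks of $H$. For $D=o(\log n)$ we also prove that a diverging advantage implies strong separation in degree $O(D)$ with no change in the noise.
\end{abstract}
\maketitle

\section{Introduction}

Many gaps between statistical and computational thresholds were first observed in problems where a subgraph is hidden in a random graph. The best known is planted clique \cite{Jer,AKS}. A standard way to examine such a gap is to ask which polynomials of the observed graph detect the hidden structure \cite{Hop,KWB}. We ask this for all hidden subgraphs at once.

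\begin{definition}[Planted subgraph detection]
Let $p=p_n\in(0,1)$ and let $H=H_n$ be a graph on $[n]$, possibly with isolated vertices. The null distribution is $\QQ=G(n,p)$. The planted distribution $\PP$ is the law of the union of $G(n,p)$ with an independent, uniformly random relabelling of $H$.
\end{definition}

\subsection*{Beyond constant degree}
For $p=\Omega(1)$ and $D=O(1)$, Yu, Zadik and Zhang \cite{YZZ} proved that whenever the degree-$D$ advantage diverges, the signed count of some star strongly separates $\PP$ and $\QQ$. Constant-degree polynomials therefore see only the degree sequence of $H$. Spectral and message-passing methods, however, correspond to growing degree, typically of order $\log n$. The same authors showed that stars are not optimal there, and left the case $D=\omega(1)$ open. This raises three questions.
\begin{quote}\emph{(Q1) Is there an explicit family that contains an optimal test for every $H$ when $D$ grows?\\
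(Q2) Which features of $H$ determine the degree needed for detection?\\
(Q3) Up to which degree does a diverging advantage guarantee a successful polynomial?}
\end{quote}

\subsection*{Main Contributions (Informal)}
We address these questions for every $H$, every $p=\Omega(1)$ and $D=O(\log n)$.
\begin{itemize}
\item It is enough to add one family, the block polynomials, to the star counts (Theorem \ref{thm:main}(a)). We lose a constant factor in the degree and a factor $1+\eps$ in $(1-p)/p$.
\item Besides the moments of the degree sequence, one parameter of $H$ matters. It is the largest density of a bipartite block, discounted logarithmically when the block is small (Theorems \ref{thm:lower} and \ref{thm:upper}).
\item For $D=o(\log n)$, a diverging advantage gives strong separation in degree $O(D)$ at the same $p$ (Theorem \ref{thm:main}(b)). This is false for $D=O(\log n)$, and the same example shows why part (a) must exclude one window of maximum degrees (Lemma \ref{lem:window}).
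\end{itemize}

\subsection*{Further comparison with previous work}
After \cite{YZZ}, the closest work is that of Elimelech and Huleihel \cite{EH}. For constant edge densities, they prove failure of logarithmic-degree polynomials when $\max\{|E(H)|,\Delta^2\}\le n^{1-c}$, where $\Delta$ is the maximum degree of $H$. They also show that the edge count or the maximum degree detects $H$ when this quantity is at least $n^{1+c}$. Choi, Patil and Rinaldo \cite{CPR} find thresholds at polynomial precision for several particular families. Our results locate the threshold inside the polynomial gap left by \cite{EH}, which is where its dependence on $D$ appears.

For planted clique, Kunisky and Mao \cite{KM} obtain strong separation at size $c\sqrt n$, for any $c>0$, in slowly growing degree. They sum signed counts over large families of connected graphs, and use connectivity to control the variance. Our block polynomials share both features. Strong separation in degree $O(\log^2 n)$ for much smaller cliques is proved in \cite{KM,BW}. We know of no earlier result that determines the required degree up to a constant factor for arbitrary $H$.

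Our lower bound adapts the pinning, or correlation rounding, argument of \cite{Mon,RT}, which was applied to mean-field approximation in \cite{JKR}. Polynomial approximations of a degree threshold, as in Proposition \ref{prop:hub}, were used for planted clique in \cite{SW,MVW}. Our statements concern polynomials and not running time; see \cite{Mao} for limits of that correspondence.

\section{Main Results}

\begin{definition}[Strong separation and advantage]
A polynomial $f$ \emph{strongly separates} $\PP$ and $\QQ$ if $\max\{\Var_\PP f,\Var_\QQ f\}=o((\EE_\PP f-\EE_\QQ f)^2)$. The degree-$D$ \emph{advantage} is $\Adv^{\le D}=\max_{\deg f\le D}\EE_\PP f/\sqrt{\EE_\QQ f^2}$.
\end{definition}

If $\Adv^{\le D}=O(1)$, then no degree-$D$ polynomial strongly separates, as one sees by centering $f$ under $\QQ$. Throughout, $d_u$ is the degree of $u$ in $H$, $\Delta=\max_u d_u$, and
\[
\lambda=\sqrt{\frac{1-p}{p}},\qquad x=\frac{\lambda^2\Delta^2}{n}.
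\]
We write the assumption $p=\Omega(1)$ as $\lambda\le\Lambda$ for a constant $\Lambda\ge1$.

\subsection*{Star and block polynomials}
A \emph{shape} is a set $S$ of edges of $K_n$. It has $|S|$ edges, a set $V(S)$ of $v(S)$ non-isolated vertices, degrees $d_S(u)$ and maximum degree $\Delta(S)$. For the observed graph $G$, put $\chi_{uv}=(G_{uv}-p)/\sqrt{p(1-p)}$ and $\chi_S=\prod_{uv\in S}\chi_{uv}$.

\begin{definition}
The \emph{signed $t$-star count} is $\sum_{S\cong K_{1,t}}\chi_S$. A \emph{star polynomial} is a linear combination of signed star counts and a constant. For integers $1\le d,r\le N$, the \emph{block polynomial} $f_{d,r,N}$ is
\begin{equation}\label{eq:block}
f_{d,r,N}=\sum_{\substack{S\text{ connected}\\ |S|=d,\ \Delta(S)\le r}}c_S\chi_S,\qquad
c_S=(16N)^{-|S|/2}\prod_{u\in V(S)}\sqrt{\frac{N\,d_S(u)!}{n}}.
\end{equation}
\end{definition}

The factorials give comparable total weight to all degree sequences of $S$. As a result, $f_{d,r,N}$ responds to dense bipartite blocks of $H$ even when their two sides have very different sizes.

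\subsection{Main Result: Optimality of Stars and Blocks}
Call a degree $D=D_n$ \emph{admissible} if $D=O(\log n)$ and at least one of the following holds:
\[
D=o(\log n),\qquad x=o(\log n),\qquad x=\omega(\log n).
\]
For $\eps>0$, define $p_\eps<p$ by $(1-p_\eps)/p_\eps=(1+\eps)(1-p)/p$.

\begin{theorem}\label{thm:main}
Let $H=H_n$ be arbitrary, let $p=\Omega(1)$, and let $D$ be admissible. Suppose that $\Adv^{\le D}\to\infty$ at edge density $p$.
\begin{enumerate}
\item[(a)] For every fixed $\eps\in(0,1]$, a star polynomial or a block polynomial of degree at most $C(\eps,\Lambda)D$ achieves strong separation at edge density $p_\eps$.
\item[(b)] If $D=o(\log n)$, then some polynomial of degree at most $256D$ achieves strong separation at edge density $p$.
\end{enumerate}
\end{theorem}

\begin{remark}
The polynomial in (a), and its type, may vary with $n$. The star polynomials we use are single star counts, together with one explicit family whose coefficients depend on $H$ only through $\Delta$. For bounded $D$ the proof always produces a star polynomial, in agreement with \cite{YZZ}. The polynomial in (b) may depend on all of $H$.
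\end{remark}

\section{Characterization of the Optimal Test}

Stars are governed by the normalized degree moments
\[
\delta_u=\frac{\lambda d_u}{\sqrt n},\qquad a_t=\frac1{\sqrt n}\sum_u\delta_u^t,\qquad \sigma_t=\frac{a_t^2}{t!}\qquad(t\ge1).
\]
Let $A$ be the adjacency matrix of $H$. For nonempty, possibly overlapping sets $X,Y\subseteq[n]$, put
\[
q(X,Y)=\frac{1}{|X||Y|}\sum_{u\in X,v\in Y}A_{uv},\qquad
\ell_D(X)=1+\log_+\frac{\sqrt{nD}}{|X|}.
\]
The \emph{block parameter} of $H$ at degree $D$ is
\[
B_D=\max_{X,Y}\frac{D\lambda^2q(X,Y)^2}{\ell_D(X)\ell_D(Y)}.
\]
For $L\ge1$ we have $\ell_{LD}\le(1+\frac12\log L)\ell_D$, and therefore
\begin{equation}\label{eq:scale}
B_{LD}\ge L\,(1+\tfrac12\log L)^{-2}B_D.
\end{equation}

\begin{theorem}[Failure of all polynomials]\label{thm:lower}
For every $\eps\in(0,1]$ there is $\eta=\eta(\eps,\Lambda)>0$ with the following property. Let $K\ge1$, let $n$ be large, and let $D\le n^{1/3}$. Suppose that
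\[
\sum_{t=1}^{2D}(1+\eps)^t\sigma_t\le K,
\]
and that $B_D\le\eta$ or $D\le K$. Then $\Adv^{\le D}\le C(K,\Lambda)$.
\end{theorem}

\begin{theorem}[Success of stars and blocks]\label{thm:upper}
Let $N$ be an admissible degree and put $C_0=\max\{8\Lambda^2,2^{20}e^{42}\}$.
\begin{enumerate}
\item[(a)] If $\max_{t\le N}\sigma_t\to\infty$, then a star polynomial of degree at most $256N$ strongly separates.
\item[(b)] If $N\to\infty$ and $B_N\ge C_0$, then either such a star polynomial or some $f_{d,r,N}$ strongly separates.
\end{enumerate}
If $x=o(\log n)$, one can use a single star count in (a) and a block polynomial in (b).
\end{theorem}

\subsection{Applications}
The criterion is simplest when $x=O(1)$. If $\lambda|E(H)|/n\to\infty$, then the edge count succeeds. In the opposite regime, the answer is given by $D^*=\min\{d\in\mathbb N:B_d\ge1\}$.

\begin{corollary}\label{cor:degree}
There are $c,C>0$, depending only on $\Lambda$, such that the following holds. Suppose that $x=O(1)$, $\lambda|E(H)|=O(n)$, $D\to\infty$ and $D=O(\log n)$. If $D\le cD^*$, then no degree-$D$ polynomial strongly separates. If $D\ge CD^*$, then a block polynomial of degree at most $D$ does.
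\end{corollary}

\subsection*{Planted cliques and bicliques}
\begin{corollary}\label{cor:biclique}
Let $p=1/2$ and $2\le s\le t$. For a clique on $\sqrt n e^{-t}\ge2$ vertices, $D^*\asymp t^2$. For a complete bipartite graph with sides of sizes $\sqrt ne^{-s}$ and $\sqrt ne^{-t}$, $D^*\asymp t(s+\log t)$.
\end{corollary}

\subsection*{Graphs without dense blocks}
For a large class of graphs, stars alone remain optimal.
\begin{corollary}\label{cor:sparse}
If every subgraph of $H$ has average degree at most $n^{1/2-c}$ for a constant $c>0$, then Theorem \ref{thm:main}(a) holds with a star polynomial.
\end{corollary}

\section{Tightness of Theorem \ref{thm:main}}

Stars alone do not suffice at any growing degree.

\begin{lemma}\label{lem:needblocks}
Let $p=1/2$, $D\to\infty$ and $D=O(\log n)$. For a suitable clique $H$, a block polynomial of degree at most $D$ strongly separates, but no star polynomial of any degree does.
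\end{lemma}

The next example shows that admissibility cannot be weakened to $D=O(\log n)$ in part (a), and that $o(\log n)$ cannot be replaced by $O(\log n)$ in part (b). See \cite{NPW} for a detailed study of planted stars.

\begin{lemma}\label{lem:window}
Let $p=1/2$, let $H$ be a star with $\lfloor\sqrt{1.5\,n\log n}\rfloor$ leaves, and let $D=\lceil1.5\log n\rceil$. Then $\Adv^{\le D}\to\infty$. However, $d_{\mathrm{TV}}(\PP,\QQ)\to0$ at density $p$, and also at density $p_\eps$ for every fixed $\eps\le0.1$.
\end{lemma}

\section{Getting Started for Proof Sections}

We always take $n$ large. Let $M_{S,H}$ be the number of injective homomorphisms from $S$ to $H$, and let $(n)_v$ be the falling factorial. The $\chi_S$ are orthonormal under $\QQ$, and $\chi_{uv}=\lambda$ on a planted edge. Hence
\begin{equation}\label{eq:adv}
(\Adv^{\le D})^2=\sum_{|S|\le D}(\EE_\PP\chi_S)^2,\qquad \EE_\PP\chi_S=\frac{\lambda^{|S|}M_{S,H}}{(n)_{v(S)}}.
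\end{equation}
Note that $(n)_v\ge n^v/2$ for $v\le2n^{1/3}$. All our tests are invariant under relabelling, so their moments under $\PP$ may be computed with the planted copy equal to $H$ itself. Connected shapes are understood to be nonempty.

We often use the following bound. Suppose that some items have nonnegative weights of total at most $y$. Then the sum, over all sets of at most $r$ items, of the product of the weights is at most
\begin{equation}\label{eq:sets}
\sum_{i\le r}\frac{y^i}{i!}\le\min\{e^y,(1+y)^r\},\qquad\text{and also at most } (ey/r)^r\text{ if }y\ge r.
\end{equation}

\section{Proof of Main Theorem}

\subsection{Proof Strategy}
The squared advantage is a truncated exponential moment of the overlap of two random copies of $H$. In Section \ref{sec:lower} we show that, when $B_D$ is small, this moment is controlled by overlaps that are nearly star forests. This gives Theorem \ref{thm:lower}. A diverging advantage therefore forces a large star moment or a dense block.

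In this section we turn each alternative into a test. The main difficulty is the planted variance, since $H$ is arbitrary outside the block. We use the least degree at which the mean becomes large, so that all smaller shapes are under control. Each vertex at which planted and unplanted edges meet then saves a power of $n$.

\subsection{Key Lemmas}
In this section $N=O(\log n)$ is a positive integer. For $1\le r\le N$, consider the condition
\begin{equation}\tag{$\mathrm T_r$}
\big(13\Lambda(N+x)/r\big)^r\le n^{1/8}.
\end{equation}

\begin{proposition}\label{prop:star}
Suppose that $(\mathrm T_N)$ holds or $x=o(\log n)$. If $t$ maximizes $\sigma_t$ over $t\le N$ and $\sigma_t\to\infty$, then the signed $t$-star count strongly separates.
\end{proposition}

\begin{proposition}\label{prop:hub}
If $x/N\to\infty$ and $(x/N)^N\ge n^{1/16}$, then a star polynomial of degree at most $256N$ strongly separates.
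\end{proposition}

\begin{proposition}\label{prop:block}
Suppose that $N\to\infty$ and $B_N\ge C_0$, with the maximum attained at $(X,Y)$. Let $r$ be an integer that satisfies $(\mathrm T_r)$ and $8\max\{\ell_N(X),\ell_N(Y)\}\le r\le N$. Then $f_{d,r,N}$ strongly separates for some $d\le N$.
\end{proposition}

\begin{proposition}\label{prop:exact}
If $N=o(\log n)$, $(\mathrm T_N)$ holds and $\Adv^{\le N}\to\infty$, then a polynomial of degree at most $N$ strongly separates.
\end{proposition}

\subsection{Auxiliary Lemmas}
The next two lemmas are proved in Appendix \ref{app}. Write $\nabla\psi(y)=\psi(y+1)-\psi(y)$.

\begin{lemma}\label{lem:starmom}
For every univariate polynomial $\psi$ there is a star polynomial $f_\psi$ of degree at most $\deg\psi$ such that
\[
\EE_\PP f_\psi=\sum_u\psi(d_u),\qquad
\Var_\PP f_\psi\le2\sum_u\sum_{k\ge1}\frac{(n/\lambda^2)^k}{k!}\big(\nabla^k\psi(d_u)\big)^2.
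\]
The same holds under $\QQ$ with every $d_u$ replaced by $0$. If $\psi(y)=\lambda^t\binom yt$, then $f_\psi$ is a multiple of the signed $t$-star count.
\end{lemma}

Fix $d,r\le N$. For nonempty $U\subseteq[n]$, let $\cT(U)$ be the set of shapes $T$ such that $|T|<d$, $\Delta(T)\le r$, $U\subseteq V(T)$, and every component of $T$ meets $U$.

\begin{lemma}\label{lem:var}
Let $c_S\ge0$ be isomorphism-invariant weights with $c_{S\cup S'}\le c_Sc_{S'}$ for vertex-disjoint $S,S'$. Let $f=\sum_{S\in\mathcal F}c_S\chi_S$, where $\mathcal F$ is an isomorphism-closed family of connected shapes with $|S|\le d$ and $\Delta(S)\le r$. Let $V$ be the sum of $c_S^2$ over all connected $S$ with $|S|<d$ and $\Delta(S)\le r$. Then
\begin{equation}\label{eq:rooted}
\sum_{T\in\cT(U)}c_T^2\le\big(2N(1+V)/n\big)^{|U|}.
\end{equation}
Suppose further that $w\ge0$ satisfies $c_{F\cup T}\le c_F\,w(T,U)$ whenever $F,T$ are nonempty and edge-disjoint, $F\cup T\in\mathcal F$, and $U=V(F)\cap V(T)$. Put
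\[
g(U)=\sum_{T\in\cT(U),\,T\subseteq H}w(T,U)\lambda^{|T|}.
\]
Then, with $\EE_j$ denoting the average over all $j$-element sets $U$,
\[
\sqrt{\Var_\PP f}\le\sqrt{\Var_\QQ f}+\sum_{j=1}^{2N}\big(4N^2(1+V)\big)^{j/2}\sqrt{\EE_j\,g^2}.
\]
\end{lemma}

To bound $g$, we encode $T\in\cT(U)$ as follows. The \emph{pieces} of $T$ are the components of the graph obtained by deleting the vertices of $U$; a single vertex counts as a piece. Each piece is joined to $U$. We fix one such edge, its \emph{link}, and assign the piece to the endpoint of the link in $U$. The remaining edges that meet $U$ are \emph{extra}, and each is assigned to one of its endpoints in $U$. Thus $T$ is determined by giving, for each $u\in U$, at most $r$ linked pieces and at most $r$ extra edges.

\subsection{Proof of Theorem \ref{thm:main}: Putting it all together}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
In part (b), let $(X,Y)$ attain $B_N$, and write $\ell_X=\ell_N(X)$ and $\ell_Y=\ell_N(Y)$. We have $\lambda q(X,Y)\le\Lambda$, and also $\lambda q(X,Y)\le\lambda\Delta/|Y|\le\sqrt{x/N}\,e^{\ell_Y}$. Since $B_N\ge8\Lambda^2$,
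\begin{equation}\label{eq:ell}
8\ell_X\ell_Y\le\min\{N,\,xe^{2\ell_Y}\}.
\end{equation}

Suppose first that $\alpha:=x/\log n\to0$. Part (a) is Proposition \ref{prop:star}. For part (b), \eqref{eq:ell} gives $\ell_X\le\sqrt\alpha\log n$ if $\ell_Y\le\frac14\log(1/\alpha)$, and $\ell_X\le N/\log(1/\alpha)$ otherwise. So $\ell_X=o(\log n)$, and by symmetry $\ell_Y=o(\log n)$. Take $r=\lceil8\max\{\ell_X,\ell_Y\}\rceil\le N$. Since $r=o(\log n)$ and $N+x=O(\log n)$, condition $(\mathrm T_r)$ holds, and Proposition \ref{prop:block} applies.

Otherwise $N=o(\log n)$ or $x=\omega(\log n)$. Along the $n$ for which $(\mathrm T_N)$ holds, apply Proposition \ref{prop:star}, or Proposition \ref{prop:block} with $r=N$. Along the remaining $n$ we have $x/N\to\infty$ in both cases. Then $(x/N)^{2N}\ge(13\Lambda(N+x)/N)^N>n^{1/8}$, and Proposition \ref{prop:hub} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
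(a) Apply Theorem \ref{thm:lower} with $\eps_1=\sqrt{1+\eps}-1$. Since the advantage diverges, there is a sequence $K_n\to\infty$ such that, for each large $n$, either
\[
\sum_{t\le2D}(1+\eps_1)^t\sigma_t>K_n,\qquad\text{or}\qquad B_D>\eta\ \text{ and }\ D>K_n.
\]
Use primes for quantities at density $p_\eps$, where $\Lambda'=2\Lambda$. Then $\sigma_t'=(1+\eps_1)^{2t}\sigma_t$, so the first alternative gives $\max_{t\le2D}\sigma_t'\ge\eps_1K_n$. By \eqref{eq:scale}, there is an integer $L=L(\eps,\Lambda)\ge2$ such that the second alternative gives $B'_{LD}\ge C_0'$. The degree $N=LD$ is admissible at $p_\eps$. Apply Theorem \ref{thm:upper} along each of the two subsequences.

(b) Take $N=D$. Where $(\mathrm T_N)$ holds, use Proposition \ref{prop:exact}. Where it fails, use Proposition \ref{prop:hub} as above.
\end{proof}

\subsection{Proof of Key Lemmas}

\begin{proof}[Proof of Proposition \ref{prop:star}]
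Put $\Xi=\sum_{i\le N}\binom Ni(1+x)^i/i!$. We have both $\Xi\le(2e(N+x)/N)^N$ and $\Xi\le e^{2\sqrt{N(1+x)}}$. So $\Xi\le n^{1/4}$ under either hypothesis.

Apply Lemma \ref{lem:starmom} with $\psi(y)=\lambda^t\binom yt$. If $t\ge2$, the vertices with $d_u\le n^{1/4}$ contribute at most $a_1(\Lambda n^{-1/4})^{t-1}=o(a_t)$ to $a_t$, because $a_1^2\le\sigma_t\le a_t^2$. For the other vertices, $(d_u)_t=(1-o(1))d_u^t$ uniformly. Therefore
\[
(\EE_\PP f_\psi)^2=(1-o(1))\,n^{t+1}\sigma_t/t!,
\]
and for $t=1$ this holds without the error term. Also $\EE_\QQ f_\psi=0$. Both variances are at most
\[
\frac{2n^t}{t!}\Big(n+\sum_u\sum_{i=1}^{t-1}\binom ti\frac{\delta_u^{2i}}{i!}\Big)
\le\frac{2n^t}{t!}\big(n+\Xi\sqrt{2n\sigma_t}\big).
\]
For $t\ge2$ we used $\delta_u^{2i}\le\delta_u^2(1+x)^i$ and $\sum_u\delta_u^2=\sqrt{2n\sigma_2}\le\sqrt{2n\sigma_t}$. Since $\sigma_t\to\infty$, strong separation follows.
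\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hub}]
Let $M=256N$, $\alpha=\sqrt{N/x}\to0$ and $\Psi(z)=\Pr(\mathrm{Bin}(M,z)\ge M/2)$. We apply Lemma \ref{lem:starmom} to $\psi(y)=\Psi(\alpha+y/(2\Delta))$. We have $\psi(\Delta)\ge1/2$ and
\[
\psi(0)\le(4\alpha)^{M/2}\le\alpha^{M/4}=(N/x)^{32N}\le n^{-2}.
\]
Hence $\EE_\PP f_\psi\ge1/2$ and $0\le\EE_\QQ f_\psi\le1/n$.

Consider the majority indicator of $M$ independent bits of bias $z$. By symmetry, each of its orthonormal Fourier coefficients at level $k$ equals $(z(1-z))^{k/2}\Psi^{(k)}(z)/(M)_k$. Bessel's inequality gives
\[
\frac{\Psi^{(k)}(z)^2}{k!}\le\Big(\frac{M}{z(1-z)}\Big)^k\Psi(z).
\]
Let $0\le y\le\Delta$, $z=\alpha+y/(2\Delta)$ and $1\le k\le M$. Then $\nabla^k\psi(y)=(2\Delta)^{-k}\Psi^{(k)}(\xi)$ for some $\xi\in[z,z+M/(2\Delta)]\subseteq[\alpha,3/4]$. Since $\alpha\Delta=\sqrt{Nn}/\lambda$, a termwise comparison gives $\Psi(\xi)\le(\xi/z)^M\Psi(z)\le2\psi(y)$. Therefore
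\[
\frac{(n/\lambda^2)^k}{k!}(\nabla^k\psi(y))^2\le2\psi(y)\Big(\frac{M}{\alpha x}\Big)^k=2\psi(y)(256\alpha)^k.
\]
Thus $\Var f_\psi=o(\EE f_\psi)$ under each of $\PP$ and $\QQ$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:block}]
Let $c_S$ be as in \eqref{eq:block}, let $\gamma=1/(4\sqrt N)$, and put $m_d=\EE_\PP f_{d,r,N}$. Thus $m_d$ is the sum of $c_S\lambda^d$ over connected $S\subseteq H$ with $|S|=d$ and $\Delta(S)\le r$.

\emph{Step 1: the null variance.}
By the configuration model, at most $(2d-1)!!/\prod_ud_S(u)!$ graphs with $d$ edges have a given vertex set and degree sequence. A connected shape has $v\le d+1$ vertices, and then $N^v/v!\le N^{d+1}/d!$ for $d\le N$. Hence
\begin{equation}\label{eq:null}
\Var_\QQ f_{d,r,N}\le\sum_{v\le d+1}\frac{N^v}{v!}\binom{2d-1}{v-1}\frac{2^dd!}{(16N)^d}\le N2^{-d}.
\end{equation}

\emph{Step 2: the planted mean.} We claim that
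\begin{equation}\label{eq:mean}
\sum_{d\le N}m_d\ge N.
\end{equation}
Write $q=q(X,Y)$, $\ell_X=\ell_N(X)$ and $\ell_Y=\ell_N(Y)$. By $(\mathrm T_r)$ we have $|X|,|Y|\ge\sqrt ne^{-r/8}\ge n^{1/4}$.

For $u\in X$ let $h_u=q(\{u\},Y)/q$. Suppose that $X'=\{u\in X:h_u^2\ge y\}$ is a fraction $\phi>0$ of $X$. Maximality of $(X,Y)$ gives $y\le\ell_N(X')/\ell_X\le1+\log(1/\phi)$, that is, $\phi\le e^{1-y}$. So the average of $h_u^2$ over $X$ is at most $2$. The same holds with $X$ and $Y$ exchanged.

Put $a=\lceil N/\ell_X\rceil$, $b=\lceil N/\ell_Y\rceil$ and $s=N/(qab)$. Then $a,b\le N$ and $s\le\lambda^2q/B_N\le1$. Sample $u_1,\dots,u_a\in X$ and $v_1,\dots,v_b\in Y$ independently and uniformly. Form a bipartite graph on $[a]\sqcup[b]$ by including each pair $ij$ independently with probability $sA_{u_iv_j}$. Its expected number of edges is $N$.

Given that $ij$ is an edge, the law of $u_i$ is biased by $h$. So the expected number of other edges at $i$ is at most $2bsq\le2\ell_X$, and at $j$ it is at most $2\ell_Y$. Delete all edges with an endpoint of degree above $r$. By Markov's inequality, at least $N/2$ edges remain in expectation. There are never more than $N^2$ edges, so at least $k:=\lceil N/4\rceil$ remain with probability at least $1/(4N)$. The sampled vertices fail to be distinct with probability at most $2N^2n^{-1/4}\le1/(8N)$.

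Call $(S,V_1,V_2)$ \emph{good} if $S\subseteq H$, $|S|=k$, $\Delta(S)\le r$, and $V(S)=V_1\sqcup V_2$ is a bipartition of $S$ with $V_1\subseteq X$, $V_2\subseteq Y$, $|V_1|\le a$ and $|V_2|\le b$. We have shown that some good triple appears in the sample with probability at least $1/(8N)$. A fixed good triple appears with probability at most
\[
P=(a/|X|)^{|V_1|}(b/|Y|)^{|V_2|}s^k.
\]
So these numbers $P$ sum to at least $1/(8N)$.

We compare $c_S\lambda^k$ with $P$. We have $\sqrt{N/n}\,|X|/a\ge e^{-\ell_X}$ and $a\ell_X\le2N$. The multinomial theorem gives $\prod_{u\in V_1}d_S(u)!\ge k!/a^k\ge(k/(ea))^k$. With the corresponding bounds for $Y$,
\[
\frac{c_S\lambda^k}{P}\ge e^{-4N}\Big(\frac{\gamma\lambda k}{es\sqrt{ab}}\Big)^k\ge\Big(\frac{\sqrt{B_N}}{16e^{17}}\Big)^k.
\]
Each $S$ belongs to at most $2^k$ good triples, and $8N\le32^k$. Since $c_S$ is multiplicative over components,
\[
\exp\Big(\sum_{d\le N}m_d\Big)\ge\sum_{\substack{S\subseteq H\\|S|=k,\ \Delta(S)\le r}}c_S\lambda^k\ge\Big(\frac{\sqrt{B_N}}{2^{10}e^{17}}\Big)^k\ge e^{4k}\ge e^N.
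\]
This proves \eqref{eq:mean}.

By \eqref{eq:mean}, there is a least $d\le N$ with $m_d\ge N/(2d^3)$. Fix it and write $f=f_{d,r,N}$. By \eqref{eq:null}, $\Var_\QQ f=O(m_d^2/N)=o(m_d^2)$. By minimality,
\begin{equation}\label{eq:small}
\sum_{i<d}i\,m_i\le N.
\end{equation}

\emph{Step 3: the planted variance.}
Lemma \ref{lem:var} applies with $V\le N$ and $w(T,U)=c_T(2^rn/N)^{j/2}$, where $j=|U|$. Indeed, $d_{F\cup T}(u)!\le2^rd_F(u)!\,d_T(u)!$ for $u\in U$. A shape in $\cT(U)$ has at most $j$ components, and its vertex set contains at most a fraction $(2N/n)^j$ of all $j$-sets. So \eqref{eq:sets} and \eqref{eq:small} give
\begin{equation}\label{eq:avg}
\EE_j\,g\le(2^rn)^{j/2}(2N/n)^j(1+N)^j\le\big(2^{r/2}\,4N^2/\sqrt n\big)^j.
\end{equation}

We next bound $g(U)$ for fixed $U$, using pieces, links and extra edges. For $v\in V(T)\setminus U$, let $d^\circ(v)$ be its degree in its piece. Since $v$ has at most $j$ neighbours in $U$,
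\[
d_T(v)!\le d^\circ(v)!\,\big(j(d^\circ(v)+1)\big)^{d_T(v)-d^\circ(v)}.
\]
For $u\in U$ we use $d_T(u)!\le r^{d_T(u)}$. At most $\min\{jr,N\}$ edges meet $U$, and we take out a factor $j$ from each. It follows that $c_T(n/N)^{j/2}\lambda^{|T|}$ is at most $j^{\min\{jr,N\}}$ times the product of these weights:
\begin{itemize}
\item $\sqrt{N/n}$ for each single-vertex piece, and $c_S\lambda^{|S|}$ for each other piece $S$;
\item $\gamma\lambda\sqrt{r(d^\circ(v)+1)}$ for each edge from $U$ to a vertex $v\notin U$;
\item $\gamma\lambda r/j$ for each edge inside $U$.
\end{itemize}
Put $y=2\Lambda\sqrt{r(N+x)}\ge r$. Given the pieces, we have $\sum_v(d^\circ(v)+1)\le4N$. So the possible extra edges at one $u\in U$ have total weight at most $\gamma\Lambda(r+4N\sqrt r)\le y$. By \eqref{eq:small}, the possible linked pieces at $u$ inside $H$ have total weight at most
\[
\gamma\lambda\sqrt r\Big(\Delta\sqrt{N/n}+\sum_{i<d}4i\,m_i\Big)\le\tfrac14\sqrt{rx}+\Lambda\sqrt{rN}\le y.
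\]
Moreover $j^{\min\{jr,N\}}\le(eN/r)^{rj}$. This is clear for $j\le eN/r$, and for larger $j$ it holds because $(\log j)/j$ is decreasing. Summing first over extra edges and then over pieces, \eqref{eq:sets} yields
\[
g(U)\le\Big(2^{r/2}(eN/r)^r(ey/r)^{2r}\Big)^j\le2^{-rj/2}\big(13\Lambda(N+x)/r\big)^{2rj}\le2^{-rj/2}n^{j/4}.
\]
With \eqref{eq:avg}, this gives $\EE_j\,g^2\le(4N^2n^{-1/4})^j$. Lemma \ref{lem:var} now shows that
\[
\sqrt{\Var_\PP f}\le\sqrt{\Var_\QQ f}+n^{-1/8+o(1)}=o(m_d),
\]
because $m_d\ge1/(2N^2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
This time take $r=N$ and $c_S=\lambda^{|S|}M_{S,H}n^{-v(S)}$. These weights are submultiplicative, and $c_S\le\EE_\PP\chi_S\le2c_S$. Let $V_d$ be the sum of $c_S^2$ over connected shapes with $|S|\le d$. By \eqref{eq:adv}, $(\Adv^{\le N})^2\le4e^{V_N}$, so $V_N\to\infty$.

Choose $K\to\infty$ with $K\le V_N$ and $K^N=n^{o(1)}$. Let $d$ be least with $V_d\ge K$, and let $f$ be the sum of $c_S\chi_S$ over connected shapes with $|S|\le d$. Then $\EE_\PP f\ge V_d=\Var_\QQ f$. Lemma \ref{lem:var} applies with $V<K$ and
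\[
w(T,U)=\lambda^{|T|}n^{j-v(T)}\max_{\phi:U\to[n]}\#\{\text{injective homomorphisms }T\to H\text{ extending }\phi\},
\]
where $j=|U|$. Put $Q_j=\sum_{T\in\cT(U)}w(T,U)^2$, which depends only on $j$.

Averaging the definition of $g(U)$ over relabellings that fix $U$ pointwise gives $g(U)\le2Q_j$. Averaging over all relabellings, and using Cauchy--Schwarz and \eqref{eq:rooted}, gives
\[
\EE_j\,g\le2\sum_{T\in\cT(U)}w(T,U)c_T\le2Q_j^{1/2}\big(2N(1+K)/n\big)^{j/2}.
\]
Now $w(T,U)^2$ is at most a product with a factor $\Lambda^2$ for each extra edge, $x/n$ for each single-vertex piece, and $\Lambda^2c_S^2$ for each other piece $S$. Given the pieces, there are at most $2Nj$ possible extra edges. The possible linked pieces at one vertex have total weight at most $x+2N\Lambda^2K$. By \eqref{eq:sets} and $(\mathrm T_N)$,
\[
Q_j\le\Big((1+\Lambda^2)^{2}\,e(x+2N\Lambda^2K)/N\Big)^{Nj}\le n^{(1/8+o(1))j}.
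\]
Thus $\EE_j\,g^2\le n^{-j/4}$, and so $\sqrt{\Var_\PP f}\le\sqrt{V_d}+o(1)=o(V_d)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Let $u_1,\dots,u_n$ be independent and uniform in $[n]$, and set
\[
\tau(S)=\EE\prod_{ij\in S}\lambda A_{u_iu_j},\qquad Z(H)=\sum_{|S|\le D}\tau(S)^2.
\]
By \eqref{eq:adv}, $(\Adv^{\le D})^2\le4Z(H)$. The function $\tau$ is multiplicative over components, and $\tau(K_{1,t})=a_tn^{-(t+1)/2}$. In particular, the sum of $\tau(S)^2$ over all $t$-stars $S$ is at most $\sigma_t$.

We first remove vertices of very large degree. Put $L_0=4(1+\Lambda^2)^2$.

\begin{lemma}\label{lem:trim}
There is $D_0=D_0(K,\Lambda)>K$ with the following property. If $D\ge D_0$ and $\sigma_t\le K$ for all $t\le2D$, then $H$ has a subgraph $H_0$ with $Z(H)\le4Z(H_0)$ whose degree moments satisfy
\begin{equation}\label{eq:allt}
a_t^2\le D(L_0t)^t\qquad\text{for all }t\ge1.
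\end{equation}
\end{lemma}

\begin{proof}
Let $X=\{u:\delta_u^2>L_0D\}$, and obtain $H_0$ by deleting all edges that meet $X$. For $t\le2D$, \eqref{eq:allt} follows from $a_t^2\le Kt!$. For larger $t$ it follows from $a_t(H_0)^2\le K(2D)!\,(L_0D)^{t-2D}$.

For $0\le k\le D$ put $b_k=n^{-1/2}\sum_{u\in X}\delta_u^k$, with degrees taken in $H$. Then
\[
b_k^2/k!\le K\,\frac{(2D)!}{k!}(L_0D)^{k-2D}\le K(2/L_0)^D.
\]
Write $\tau=\tau_0+\tau_1$, where $\tau_0$ is defined from $H_0$. Only maps that send some $i\in V(S)$ into $X$ contribute to $\tau_1(S)$. Let $S_i$ be $S$ without the edges at $i$. Suppose that $i$ has $j_i$ neighbours in $V(S_i)$ and $k_i$ other neighbours; the latter are leaves. Bound the first kind of edge by $\lambda$ and integrate out the leaves. This gives
\[
\tau_1(S)\le\sum_{i\in V(S)}\tau(S_i)\,\lambda^{j_i}\,b_{k_i}n^{-(k_i+1)/2}.
\]
Apply Cauchy--Schwarz, and sum over $S_i$, the vertex $i$ and its two sets of neighbours:
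\[
\sum_{|S|\le D}\tau_1(S)^2\le2D\,Z(H)(1+\Lambda^2)^{2D}\sum_{k=0}^D\frac{b_k^2}{k!}\le2D(D+1)K2^{-D}Z(H).
\]
For large $D_0$ this is at most $Z(H)/4$. The triangle inequality in $\ell^2$ finishes the proof.
\end{proof}

On $\Omega=[n]^2$, define the kernel $\Gamma((u,u'),(v,v'))=\lambda^2A_{uv}A_{u'v'}$. Let $\Phi(y)=y\log y-y+1$. The next lemma transfers the block condition from $H$ to $\Gamma$.

\begin{lemma}\label{lem:kernel}
Suppose that \eqref{eq:allt} holds and $B_D\le\eta\le1$. Let $0\le f\le g$ be functions on $\Omega$, and let $z,z'$ be independent and uniform in $\Omega$. Then
\[
n^2\,\EE[f(z)f(z')\Gamma(z,z')]\le\eta'\Big(n\,\EE f+\frac{(n\,\EE\,\Phi(g))^2}{D}\Big),\qquad\eta'=C(\Lambda)\eta^{1/4}.
\]
\end{lemma}

\begin{proof}
Give each vertex mass $(nD)^{-1/2}$, and give $\Omega$ the product measure. All integrals and norms in this proof refer to these measures. Let $W$ be the integral operator with kernel $\lambda\sqrt D\,A$. Constants $C$ depend only on $\Lambda$.

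\emph{Sets.} Let $X,Y$ have masses $\xi,\zeta$, and put $\ell(\xi)=1+\log_+(1/\xi)$. The block condition reads
\begin{equation}\label{eq:set1}
\langle\one_X,W\one_Y\rangle\le\sqrt\eta\cdot\xi\sqrt{\ell(\xi)}\cdot\zeta\sqrt{\ell(\zeta)}.
\end{equation}
Since $W\one=\delta$ and $\int\delta^t=a_t/\sqrt D$, H\"older's inequality and \eqref{eq:allt} give $\langle\one_X,W\one\rangle\le\xi^{1-1/t}\sqrt{L_0t}$. Take $t=\lceil\ell(\xi)\rceil$. Then $\langle\one_X,W\one\rangle\le C\varphi_0(\xi)$, where $\varphi_0(\xi)=\xi\sqrt{\ell(\xi)}$ for $\xi\le1$ and $\varphi_0(\xi)=1$ for $\xi>1$. Using this bound when one of the masses exceeds $1$, and \eqref{eq:set1} otherwise, we get $\langle\one_X,W\one_Y\rangle\le C\varphi_0(\xi)\varphi_0(\zeta)$. The geometric mean of this estimate and \eqref{eq:set1}, with weights $3/4$ and $1/4$, is
\begin{equation}\label{eq:set2}
\langle\one_X,W\one_Y\rangle\le C\eta^{1/8}\varphi(\xi)\varphi(\zeta),\qquad
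\varphi(\xi)=\begin{cases}\xi\sqrt{\ell(\xi)},&\xi\le1,\\ \xi^{1/4},&\xi>1.\end{cases}
\end{equation}

\emph{Functions on $[n]$.} Let $t\ge2$ and $t'=t/(t-1)$. Let $h\ge0$ satisfy $\|h\|_{t'}=1$, and let $\xi(y)\le y^{-t'}$ be the mass of $\{h>y\}$. The function $\varphi$ is increasing, so $\varphi(\xi(y))\le y^{-1/2}$ for $y\le1$. For $y>1$, comparing $\xi(y)$ with $y^{-2}$ gives
\[
\varphi(\xi(y))\le\varphi(y^{-2})+\xi(y)\sqrt{1+2\log y}\le y^{-2}(1+\log y)+\sqrt t\,y^{t'-1}\xi(y).
\]
Hence $\int_0^\infty\varphi(\xi(y))\,dy\le4+\sqrt t$. Integrating \eqref{eq:set2} over level sets, we obtain
\[
\langle h_1,Wh_2\rangle\le C\eta^{1/8}\sqrt{st}\,\|h_1\|_{s'}\|h_2\|_{t'}\qquad(h_1,h_2\ge0,\ s,t\ge2).
\]

\emph{Functions on $\Omega$.} Since the kernel is nonnegative, we may apply the last inequality in one coordinate and then in the other. For $h_1,h_2\ge0$ on $\Omega$ this gives
\begin{equation}\label{eq:tensor}
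\langle h_1,(W\otimes W)h_2\rangle\le C\eta^{1/4}st\,\|h_1\|_{s'}\|h_2\|_{t'}.
\end{equation}
Write $f=\sum_{t\ge2}f_t$, where $f_2=f\one\{f\le e^2\}$ and $f_t=f\one\{e^{t-1}<f\le e^t\}$ for $t\ge3$. Put $\mu_t=\int f_t$. Then $\|f_t\|_{t'}\le e\mu_t^{1-1/t}$. Comparing $\mu_t$ with $e^{-2t}$ shows that $\mu_t^{1-1/t}\le e^2(\mu_t+e^{-t}\sqrt{\mu_t})$; we use this for $t\ge3$. For such $t$, we also have $\Phi(g)\ge\Phi(f)\ge tf/3$ on the support of $f_t$. Since $\Phi\ge0$ everywhere,
\[
\sum_{t\ge2}t\|f_t\|_{t'}\le C\Big(\Big(\int f\Big)^{1/2}+\int\Phi(g)\Big).
\]
By \eqref{eq:tensor}, $\langle f,(W\otimes W)f\rangle\le C\eta^{1/4}\big(\int f+(\int\Phi(g))^2\big)$. This is the claim, because $\int=(n/D)\EE$ on $\Omega$ and $W\otimes W$ has kernel $D\Gamma$.
\end{proof}

We now define a random graph that models the overlap of two copies of $H$. Put $\theta=\Lambda^2$. Draw $z_1,\dots,z_n$ independently and uniformly from $\Omega$. Given these labels, let $J$ contain each pair $ij$ independently with probability $\Gamma(z_i,z_j)/\theta$. Then $\Pr(S\subseteq J)=\theta^{-|S|}\tau(S)^2$, so
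\begin{equation}\label{eq:overlap}
Z(H)=\EE\,\Sigma(\theta,|J|),\qquad\Sigma(\theta,R):=\sum_{d\le D}\theta^d\binom Rd.
\end{equation}
Call an edge of $J$ \emph{inner} if both of its endpoints have degree at least two. The other edges form a star forest.

\begin{lemma}\label{lem:tail}
Let $\beta\in(0,1)$ and $L\ge1$. In the setting of Lemma \ref{lem:kernel}, suppose that $\eta$ is small enough in terms of $\beta,L,\Lambda$. Then, for every $R\ge1$,
\[
\Pr\big(|J|=R\text{ and }J\text{ has at least }\beta R\text{ inner edges}\big)\le\exp\big(-L\min\{R,\sqrt{RD}\}\big).
\]
\end{lemma}

\begin{proof}
Suppose that the event has probability $e^{-M}$ with $M\le L\min\{R,\sqrt{RD}\}$. Let $\nu$ be the law of $(z_1,\dots,z_n,J)$ conditioned on it. This law is invariant under permutations of the $n$ indices, and its relative entropy with respect to the original law is $M$.

\emph{Revealing vertices.} Let $\mathcal F_k$ consist of $z_1,\dots,z_k$ and the restriction of $J$ to $[k]$. For $i>k$, the \emph{state} of $i$ consists of $z_i$ and the set of neighbours of $i$ in $[k]$. Given $\mathcal F_k$, the states are independent under the original law, with a common law $\mu_k$ whose $z$-marginal is uniform. Under $\nu$ they have a common conditional marginal $\nu_k$. Put $\kappa_k=\EE_\nu\KL(\nu_k\|\mu_k)$. The chain rule gives $\sum_{k=0}^{n-1}\kappa_k=M$.

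Consider the tuple formed by $\mathcal F_k$, the states of $k+1$ and $k+2$, and the indicator of the edge $\{k+1,k+2\}$. Let $\tilde\nu$ be the law of this tuple obtained by drawing $\mathcal F_k$ from $\nu$, then the two states independently from $\nu_k$, and then the edge with probability $\Gamma(z_{k+1},z_{k+2})/\theta$. Let $I_k\ge0$ be the relative entropy of the law of the tuple under $\nu$ with respect to $\tilde\nu$.

Given $\mathcal F_k$, the mean relative entropy of the tuple with respect to the \emph{original} law equals $\kappa_k+\kappa_{k+1}$ by the chain rule. Inserting $\tilde\nu$ in the likelihood ratio shows that it also equals $2\kappa_k+I_k$. Thus $\kappa_{k+1}-\kappa_k=I_k$. In particular, $\kappa_k$ is nondecreasing and $\kappa_{\lfloor n/2\rfloor}\le2M/n$. We can therefore fix $k\in[n/4,n/2)$ with
\[
\kappa_k\le2M/n,\qquad I_k\le10M/n^2.
\]

\emph{An event that separates $\nu$ from $\tilde\nu$.} Let $E$ be the event that $k+1$ and $k+2$ are adjacent and each has a neighbour in $[k]$. Under $\nu$, the pair $\{k+1,k+2\}$ is an inner edge with probability at least $2\beta R/n^2$. In that case, select another neighbour of each endpoint and permute the other $n-2$ indices at random. The selected neighbours both land in $[k]$ with probability at least $k(k-1)/((n-2)(n-3))\ge1/20$. Hence $\nu(E)\ge\beta R/(10n^2)$.

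Let $E'$ be the $\mathcal F_k$-measurable event that $\KL(\nu_k\|\mu_k)\le400M/(\beta n)$. By Markov's inequality, it fails with probability at most $\beta/200$. By exchangeability, $\nu(E\mid\mathcal F_k)\le R/\binom{n-k}2\le10R/n^2$. Therefore
\[
a:=\nu(E\cap E')\ge\frac{\beta R}{20n^2}.
\]

Now fix $\mathcal F_k$ in $E'$. Let $g$ be the density of the $z$-marginal of $\nu_k$ with respect to the uniform law. Let $f\le g$ be the part of this density that comes from states with a neighbour in $[k]$. At most $R$ vertices outside $[k]$ have such a neighbour, so $\EE f\le R/(n-k)\le2R/n$. By data processing, $\EE\,\Phi(g)\le400M/(\beta n)$. Lemma \ref{lem:kernel} and the bound $M^2\le L^2RD$ give
\[
b:=\tilde\nu(E\cap E')\le\frac{\eta'R}{n^2}\big(2+(400L/\beta)^2\big).
\]
On the other hand, data processing gives $I_k\ge a\log(a/b)-a$. Since $M\le LR$, this implies $a/b\le\exp(1+200L/\beta)$. For small $\eta'$, this contradicts our bounds on $a$ and $b$.
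\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $D<D_0$, we use the spanning forest argument of \cite{YZZ}. Every shape $S$ has a spanning star forest without isolated vertices. Bounding the other edges by $\Lambda$ gives $\tau(S)^2\le C(K,\Lambda)n^{-v(S)}$. Summing over $S$ bounds $Z(H)$.

Let $D\ge D_0$, so that $B_D\le\eta$. Deleting edges does not increase $\sigma_t$ or $B_D$. By Lemma \ref{lem:trim}, we may therefore assume \eqref{eq:allt}, at the cost of a factor $4$. Choose $\eta$ from Lemma \ref{lem:tail} with $\beta=\eps/(2+2\theta)$ and $L=\theta+3$. Write $|J|=R=R_1+R_2$, where $R_2$ counts the inner edges. We split the expectation in \eqref{eq:overlap} into two parts.

Suppose that $R_2\le\beta R$, so that $R_2\le2\beta R_1$. Arrange the edges into $R_1$ groups, of which $R_2$ have size two and the rest have size one. Give these groups the weights $2\theta+\theta^2$ and $\theta$, respectively. Their mean weight is at most $(1+\eps)\theta$. A set of at most $D$ edges meets at most $D$ groups. Maclaurin's inequality for elementary symmetric polynomials therefore gives $\Sigma(\theta,R)\le\Sigma((1+\eps)\theta,R_1)$. Since the $R_1$ non-inner edges form a star forest, this part contributes at most
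\[
\sum_{\substack{S\text{ star forest}\\|S|\le D}}(1+\eps)^{|S|}\tau(S)^2\le\exp\Big(\sum_{t\le D}(1+\eps)^t\sigma_t\Big)\le e^K.
\]

For the other part, note that $\Sigma(\theta,R)\le e^{\theta R}$ always. For $R\ge D$ we also have
\[
\Sigma(\theta,R)\le(R/D)^D(1+\theta D/R)^R\le e^{(\theta+2)\sqrt{RD}}.
\]
By Lemma \ref{lem:tail}, the event $R_2>\beta R$ contributes at most $\sum_{R\ge1}e^{-\sqrt R}\le2$. Altogether, $(\Adv^{\le D})^2\le16(e^K+2)$.
\end{proof}

\section{Proof of Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:degree}]
We have $a_1=2\lambda|E(H)|/n=O(1)$ and $\sigma_t\le a_1^2x^{t-1}/t!$. Thus $\sum_t2^t\sigma_t=O(1)$. If $D\le cD^*$, then $B_{LD}<1$ for $L=\lfloor1/(2c)\rfloor$. For small $c$, \eqref{eq:scale} gives $B_D\le\eta(1,\Lambda)$, and Theorem \ref{thm:lower} applies. If $D\ge CD^*$ with $C$ large, then \eqref{eq:scale} gives $B_D\ge C_0$, and Theorem \ref{thm:upper}(b) applies.
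\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:biclique}]
For a given integer $a$, the quantity $\min\{1,a/|X|\}^2/\ell_d(X)$ is largest when $|X|=a$. For a complete bipartite graph with sides of sizes $a,b$, the density $q(X,Y)$ is at most $\min\{1,a/|X|\}\min\{1,b/|Y|\}$ plus the same expression with $a$ and $b$ exchanged. So the two sides attain $B_d$ up to a factor $4$, and
\[
B_d\asymp\frac{d}{(s+\log d)(t+\log d)}.
\]
The same estimate holds for the clique, with $s=t$. The least $d$ with $B_d\ge1$ is therefore of order $t(s+\log t)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sparse}]
The proof of Theorem \ref{thm:upper} uses Proposition \ref{prop:block} only with $r=o(\log n)$. In the case $x=\omega(\log n)$, this is forced by $(\mathrm T_N)$. Whenever that proposition is used, we thus have $|X|,|Y|\ge n^{1/2-o(1)}$ and $q(X,Y)\ge N^{-1/2}$. The subgraph induced on $X\cup Y$ then has average degree at least $n^{1/2-o(1)}$, which the hypothesis excludes.
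\end{proof}

\section{Proof of Tightness of Main Theorem}

\begin{proof}[Proof of Lemma \ref{lem:needblocks}]
Take a clique on $k=\lfloor\sqrt ne^{-c\sqrt D}\rfloor$ vertices, with $c>0$ small. By Corollaries \ref{cor:degree} and \ref{cor:biclique}, a block polynomial of degree at most $D$ strongly separates. The signed star counts are orthogonal under $\QQ$. By \eqref{eq:adv}, every centered star polynomial $f$ therefore satisfies
\[
\frac{(\EE_\PP f)^2}{\EE_\QQ f^2}\le\sum_{t=1}^{k-1}\frac{k^{2(t+1)}}{(n)_{t+1}}\le\sum_{t\ge1}(2k^2/n)^{t+1}=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:window}]
At $p=1/2$, the $D$-stars contribute $(1-o(1))x^D/(nD!)=n^{1/2-o(1)}$ to \eqref{eq:adv}. So the advantage diverges.

Now let $p$ denote any of the densities in the statement, so that $x\le1.65\log n$. The likelihood ratio is $\mathcal L=n^{-1}\sum_u\mathcal L_u$, where
\[
\mathcal L_u=\prod_{i=0}^{\Delta-1}\frac{\deg_G(u)-i}{p(n-1-i)}
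\]
is the likelihood ratio given that the center is $u$. Given this center, with high probability $\deg_G(u)\le\Delta+p(n-1-\Delta)+\sqrt n(\log n)^{1/4}$. Using $\log(1+y)\le y$, we then get $\log\mathcal L_u\le x/2+o(\log n)\le0.9\log n$.

Let $\mathcal L'=n^{-1}\sum_u\mathcal L_u\one\{\mathcal L_u\le n^{0.9}\}$. We have shown that $\EE_\QQ\mathcal L'\to1$. Two stars with distinct centers $u,v$ can share only the edge $uv$, so $\EE_\QQ\mathcal L_u\mathcal L_v=1+\lambda^2\Delta^2/(n-1)^2=1+o(1)$. Hence $\EE_\QQ\mathcal L'^2\le n^{-0.1}+1+o(1)$. It follows that $\mathcal L'\to1$ in $L^2(\QQ)$. Since $\mathcal L\ge\mathcal L'$ and $\EE_\QQ\mathcal L=1$, we get $\mathcal L\to1$ in $L^1(\QQ)$.
\end{proof}

\section{Conclusion and Future Directions}

Up to logarithmic degree, and with the precision of Theorem \ref{thm:main}, polynomials detect a planted subgraph only through its degree sequence and its dense bipartite blocks. Several questions remain open.
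\begin{enumerate}
\item We do not know whether the factor $1+\eps$ in Theorem \ref{thm:main}(a) can be removed while keeping an explicit family of tests.
\item In the window $D\asymp x\asymp\log n$, the advantage is not a reliable criterion. A characterization there may need a conditional advantage.
\item Theorem \ref{thm:lower} holds far beyond logarithmic degree, but we have matched it only for $D=O(\log n)$. The sparse case $p=o(1)$ is not treated here.
\end{enumerate}

\appendix
\section{Proof of Auxiliary Lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:starmom}]
Write $\psi(y)=\sum_t\alpha_t\lambda^t\binom yt$. Let $\mathsf e_t$ be the $t$-th elementary symmetric polynomial, and set $f_\psi=\sum_u\sum_t\alpha_t\,\mathsf e_t(\chi_{uv}:v\ne u)$. This is a star polynomial. When the planted copy is $H$, exactly $d_u$ of the variables at $u$ are fixed to $\lambda$. Since $\nabla^k\binom yt=\binom y{t-k}$,
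\[
f_\psi=\sum_u\sum_{k\ge0}\lambda^{-k}\nabla^k\psi(d_u)\,\mathsf e_k(\chi_{uv}:uv\notin H).
\]
The terms with $k=0$ give the mean. Each $\mathsf e_k$ is a sum of at most $n^k/k!$ orthonormal characters, and each nonconstant character occurs for at most two centers $u$. This gives the variance bound. The null case is the case of empty $H$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
The sum in \eqref{eq:rooted} depends only on $j=|U|$, so we may average it over $U$. A given $T$ contributes for at most a fraction $(2N/n)^j$ of the sets $U$, and only if it has at most $j$ components. Submultiplicativity and \eqref{eq:sets} now give \eqref{eq:rooted}.

With the planted copy equal to $H$, orthonormality gives
\[
\Var_\PP f=\sum_{\substack{F\ne\varnothing\\F\cap H=\varnothing}}\Big(\sum_{\substack{T\subseteq H\\F\cup T\in\mathcal F}}c_{F\cup T}\lambda^{|T|}\Big)^2.
\]
The terms with $T=\varnothing$ form a vector, indexed by $F$, of norm at most $\sqrt{\Var_\QQ f}$. If $T\ne\varnothing$, then connectivity of $F\cup T$ implies that $U=V(F)\cap V(T)$ is nonempty and that $F,T\in\cT(U)$. By Cauchy--Schwarz and \eqref{eq:rooted}, the terms with $|U|=j$ form a vector of squared norm at most
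\[
\sum_Fc_F^2\Big(\sum_{\substack{|U|=j\\F\in\cT(U)}}g(U)\Big)^2\le(2N)^j\sum_{|U|=j}g(U)^2\sum_{F\in\cT(U)}c_F^2\le\big(4N^2(1+V)\big)^j\,\EE_j\,g^2.
\]
The triangle inequality completes the proof.
\end{proof}

\end{document}
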